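# Global Solution Bounds in Nonconvex Variational Conditions: An Exact Threshold in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous, strongly monotone variational inequality has a unique solution for every right-hand side, and that solution is globally Lipschitzian. We ask whether a strongly monotone variational condition over a closed, Clarke regular, *nonconvex* set can have the same property. Let the Lipschitz modulus of the function on the ball of radius $R$ be $O(M(R))$, with $M$ nondecreasing. We prove that such an example exists in $\mathbb R^3$ if and only if $\int_1^\infty dR/(RM(R)^2)<\infty$. Thus growth of order $(\log R)^{1/2+\varepsilon}$ permits an example in $\mathbb R^3$, while growth of order $(\log R)^{1/2}$ does not. The examples have smooth boundaries and extend to all higher dimensions. They obey a global bound of Robinson–Lu type under changes in the right-hand side of the constraint and under perturbations of the function having small Lipschitz modulus. In the plane there is no example for any $M$.

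**Keywords** variational conditions · sensitivity · strong monotonicity · Chebyshev sets

**Mathematics Subject Classification** 90C33 · 49J53 · 47H05

## 1 Introduction

Equilibrium models in mechanics, network flow and economics are built from inexact data. One therefore wants to know that a model has only one solution, and that errors in the data cause at most proportional errors in that solution. The standard global results of this kind assume that the feasible set is convex. This paper examines whether they must.

Given a closed set $S\subset\mathbb R^n$, a function $f:S\to\mathbb R^n$ and a point $w\in\mathbb R^n$, we consider the *variational condition*

$$w\in f(x)+N_S(x),\tag{1}$$

in which $N_S$ is the normal cone of variational geometry [14, Chapter 6]. For convex $S$ this is a variational inequality.

Robinson and Lu [13, Theorem 2] studied the problem $0\in f(x)+N_{S(u)}(x)$ for a graph-convex polyhedral multifunction $S$ and a family of functions with common moduli of strong monotonicity and of Lipschitz continuity. They showed that the solution $x(f,u)$ is unique, and that there are constants $C_1$ and $C_2$ such that, for all pairs of data,

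$$\|x(f',u')-x(f,u)\|\le C_1\|u'-u\|+C_2\|f'[x(f,u)]-f[x(f,u)]\|.\tag{2}$$

Applied to the functions $f-w$, this says that the solution of (1) is a globally Lipschitzian function of $w$. Related results for convex polyhedra are in [8, 16].

For nonconvex sets there are local uniqueness and continuity theorems, such as those of [11, 12]. A global theorem meets a classical obstacle. Bunt [2] and Motzkin [9] proved that a closed set in which every point of $\mathbb R^n$ has a unique nearest point is convex. Bauschke, Wang, Ye and Yuan [1] extended this to Bregman distances. Consequently, if $f$ is the gradient of a strongly convex function on $\mathbb R^n$, unique solvability of (1) for all $w$ forces $S$ to be convex. These are the closest earlier results known to us, and they depend on $f$ having a potential.

We show that the obstacle can disappear when $f$ has no potential. For Clarke regular sets in $\mathbb R^3$ we find exactly how fast the Lipschitz modulus of $f$ must grow for a nonconvex problem to have a unique, globally Lipschitzian solution.

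Section 2 states this result, constructs the examples, and shows that they satisfy (2). Section 3 proves the matching lower bound on the growth, and Section 4 describes the limits of the analysis. All norms are Euclidean, and $B$ denotes the closed unit ball.

## 2 Nonconvex sets and global solution bounds

We first fix terminology and state the main theorem. Its constructive half is proved in Section 2.2 and applied in Section 2.3.

### 2.1 Global stability and Lipschitz growth

**Definition 1** Let $S\subset\mathbb R^n$ be closed and let $x\in S$. A vector $v$ is a *regular normal* to $S$ at $x$ if $\langle v,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $S$. The cone $N_S(x)$ consists of the limits of regular normals at points of $S$ converging to $x$; it is empty for $x\notin S$. We call $S$ *(Clarke) regular* if at each $x\in S$ every element of $N_S(x)$ is a regular normal.

Convex sets are regular, as are sets defined by smooth constraints satisfying the Mangasarian–Fromovitz condition.

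**Definition 2** A *growth function* is a nondecreasing function $M:[0,\infty)\to[1,\infty)$. A function $f:S\to\mathbb R^n$ has *Lipschitz growth $M$* if there is a constant $c$ such that, for each $R$, $f$ is Lipschitzian on $S\cap RB$ with modulus $cM(R)$. It is *strongly monotone* with modulus $m>0$ if $\langle f(x)-f(y),x-y\rangle\ge m\|x-y\|^2$ for all $x,y\in S$.

**Definition 3** The pair $(f,S)$ is *globally stable* if (1) has exactly one solution $r(w)$ for each $w\in\mathbb R^n$, and $r$ is Lipschitzian on $\mathbb R^n$.

**Theorem 1** *For a growth function $M$ the following are equivalent:*

*a. One has*
$$\int_1^\infty\frac{dR}{R\,M(R)^2}<\infty.\tag{3}$$

*b. There are a closed, regular, nonconvex set $S\subset\mathbb R^3$ and a strongly monotone $f:S\to\mathbb R^3$ with Lipschitz growth $M$ such that $(f,S)$ is globally stable.*

*When (3) holds, such pairs exist in $\mathbb R^n$ for each $n\ge3$. In $\mathbb R^2$ they do not exist for any $M$.*

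For $M(R)=[\log(e+R)]^\alpha$ with $\alpha\ge0$, condition (3) says that $\alpha>1/2$. Constant $M$, which is the case considered in [13], violates (3). Hence in dimensions two and three the Robinson–Lu theorem cannot be extended, with its hypotheses on the functions unchanged, to any regular nonconvex set.

### 2.2 Construction of the examples

Unique solvability of (1) means that the sets $f(x)+N_S(x)$ partition the space. The normal rays of a concave surface converge and eventually cross. We use $f$ to rotate their initial points so that they pass beside one another. The idea is suggested by the classical fibration of $\mathbb R^3$ by skew lines, for which see [10].

Write the points of $\mathbb R^3$ as $(z,t)\in\mathbb C\times\mathbb R$, and let $\rho=|z|$.

**Proposition 1** *Suppose the growth function $M$ satisfies (3). There are functions $\omega$ and $\varphi$ on $[0,\infty)$ for which*

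$$S=\{(z,t)\mid t\le\varphi(\rho)\},\qquad f_0(z,t)=\big([1+3i\,\omega(\rho)]z,\ t\big)\tag{4}$$

*have the following properties:*

*a. The function $z\mapsto\varphi(|z|)$ is $C^\infty$ and strictly convex, so that $S$ is closed, regular and nonconvex.*

*b. On $\mathbb R^3$ the function $f_0$ is $C^\infty$ and strongly monotone with modulus $1/2$, and $\|Df_0(x)\|\le5M(\|x\|)$.*

*c. The pair $(f_0,S)$ is globally stable, and its solution map is Lipschitzian with modulus $6$.*

*Proof* We begin by smoothing $M$. Let $\tilde M(\tau)$ be $1$ for $\tau\le0$ and $M(e^\tau)$ for $\tau>0$, and put

$$\lambda(\tau)=\inf_{h\in\mathbb R}\{\tilde M(\tau-h)+|h|/3\}.$$

This function is nondecreasing and Lipschitzian with modulus $1/3$, and $1\le\lambda\le\tilde M$. For $\tau\ge0$, considering $h\le\tau/2$ and $h>\tau/2$ separately gives $\lambda(\tau)\ge\min\{\tilde M(\tau/2),1+\tau/6\}$. Thus $\int_0^\infty\lambda^{-2}<\infty$ by (3).

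Convolve $\lambda$ with a smooth probability density supported in $[0,1]$, and let $\omega(\rho)$ be the value of the result at $\log\rho$, with $\omega(0)=1$. Then $\omega$ is smooth, it equals $1$ on $[0,1]$, and

$$1\le\omega\le M,\qquad 0\le\rho\,\omega'(\rho)\le\tfrac13,\qquad\int_1^\infty\frac{d\rho}{\rho\,\omega(\rho)^2}<\infty.\tag{5}$$

Define $\varphi$ by

$$\varphi(0)=0,\qquad\varphi'(\rho)=\exp\Big(-\int_\rho^\infty\frac{d\tau}{\tau\,\omega(\tau)^2}\Big).$$

For $\rho>0$ we have $0<\varphi'\le1$ and $\varphi''=\varphi'/(\rho\omega^2)>0$. On $[0,1]$ the function $\varphi$ is a positive multiple of $\rho^2$. This proves (a).

For $z\ne0$ use the orthonormal basis $z/\rho$, $iz/\rho$ of $\mathbb C$. In it the derivative of $[1+3i\omega]z$ has the matrix

$$\begin{bmatrix}1&-3\omega\\3\omega+3\rho\omega'&1\end{bmatrix}.$$

By (5), its symmetric part has eigenvalues at least $1/2$, and its norm is at most $2+3\omega\le5\omega$. This proves (b).

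For (c), write $w=(\zeta,\eta)$, and let $\nabla\varphi=\varphi'(\rho)z/\rho$. At a boundary point of $S$ the normals are $s(-\nabla\varphi,1)$ with $s\ge0$. The last coordinate of (1), together with complementarity, gives

$$t=\min\{\eta,\varphi(\rho)\},\qquad s=\max\{\eta-\varphi(\rho),0\}.\tag{6}$$

The remaining equation is

$$\zeta=[1+3i\omega]z-s\nabla\varphi=\beta\,z/\rho,\qquad\beta:=\rho-s\varphi'+3i\rho\omega.\tag{7}$$

Consider first the two smooth branches $s=\sigma[\eta-\varphi(\rho)]$, $\sigma\in\{0,1\}$, each on all of $\mathbb C\times\mathbb R$. Put $y=s\varphi'/\rho$, so that $s\varphi''=y/\omega^2$. In the basis used above, the derivative of $\zeta$ with respect to $z$ is

$$Z=\begin{bmatrix}1+\sigma(\varphi')^2-y/\omega^2&-3\omega\\3\omega+3\rho\omega'&1-y\end{bmatrix}.$$

As $1+\sigma(\varphi')^2+\omega^{-2}\le3$, we have

$$\det Z\ \ge\ \frac{y^2}{\omega^2}-3|y|+9\omega^2\ \ge\ \frac12\Big(\frac{y^2}{\omega^2}+9\omega^2\Big)\ \ge\ \max\Big\{3|y|,\frac92\omega^2\Big\}.$$

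Adding the absolute values of the entries gives $\|Z\|\le2|y|+10\omega^2\le3\det Z$. Since $Z$ is of order two,

$$\|Z^{-1}\|=\|Z\|/\det Z\le3.\tag{8}$$

By continuity the same bound holds at $z=0$.

Differentiation of $\beta$ gives $\partial|\beta|^2/\partial\rho=2\rho\det Z>0$. Also $\beta=0$ at $\rho=0$, and $|\beta|\ge3\rho$. Thus for fixed $\eta$ the quantity $|\beta|$ increases strictly from $0$ to $\infty$. This holds on each branch, and also for the $s$ in (6), which changes branch at most once as $\rho$ increases. In each case $|\zeta|$ determines $\rho$, and then (7) determines $z$. Therefore (1) has exactly one solution.

It also follows that each branch defines a diffeomorphism $\Theta_\sigma(z,\eta)=(\zeta,\eta)$ of $\mathbb R^3$. By (8) and the bound $|\partial\zeta/\partial\eta|\le1$, the $z$-component of $\Theta_\sigma^{-1}$ is Lipschitzian with modulus $3\sqrt2$.

The $z$-component of the solution therefore has that modulus on each of the closed sets $\Theta_0(\{\eta\le\varphi\})$ and $\Theta_1(\{\eta\ge\varphi\})$. These sets cover $\mathbb R^3$, so a segment from one to the other meets their intersection, and the modulus is valid on $\mathbb R^3$. By (6) the $t$-component has the same modulus. Together they give the modulus $6$. ∎

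Proposition 1 shows that (a) implies (b) in Theorem 1. For $n>3$ use the set $S\times\mathbb R^{n-3}$ and let the function be the identity in the added coordinates.

### 2.3 Application: global solution bounds

The examples do not depend on exact rotational symmetry. They survive perturbation of both the function and the set, with a bound of the form (2).

**Corollary 1** *In the setting of Proposition 1, let $S(u)=\{(z,t)\mid t-\varphi(|z|)\le u\}$ for $u\in\mathbb R$. Let $\mathscr F$ consist of the functions $f_0+g$, where $g:\mathbb R^3\to\mathbb R^3$ is Lipschitzian with modulus $1/12$. Then the following hold:*

*a. Each $f\in\mathscr F$ is strongly monotone, and for each $u$ the condition $0\in f(x)+N_{S(u)}(x)$ has a unique solution $x(f,u)$.*

*b. The bound (2) holds on $\mathscr F\times\mathbb R$ with $C_1=14$ and $C_2=12$.*

*Proof* The function $f=f_0+g$ is strongly monotone with modulus $5/12$. With $e=(0,1)$ we have $S(u)=S+ue$ and $f_0(x+ue)=f_0(x)+ue$. If $r$ is the solution map of Proposition 1, the condition in (a) is therefore equivalent to

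$$x=ue+r(-g(x)-ue).$$

The right side is a contraction in $x$ with modulus $1/2$, which proves (a). If $x$ and $x'$ are the solutions for $(f,u)$ and $(f',u')$, subtracting their equations gives

$$\|x'-x\|\le7\|u'-u\|+6\|f'(x)-f(x)\|+\tfrac12\|x'-x\|,$$

and (b) follows. ∎

## 3 Convexity results under slow growth

The rest of Theorem 1 is contained in the following lower bound. It assumes no differentiability of $f$ or of the boundary of $S$.

**Theorem 2** *Let $S\subset\mathbb R^n$ be closed and regular, let $f:S\to\mathbb R^n$ be strongly monotone with Lipschitz growth $M$, and suppose $(f,S)$ is globally stable. Then the following hold:*

*a. If $n=2$, then $S$ is convex.*

*b. If $n=3$ and $S$ is not convex, then $M$ satisfies (3).*

The proof has geometric antecedents. At a smooth concave boundary point in $\mathbb R^3$, uniqueness confines the ratio of the principal curvatures to order $M^2$. Rigidity of surfaces with bounded curvature ratio appears in the work of Simon [15] and Hamilton [6], and integrals like (3) appear in Lehto's work on mappings of unbounded dilatation [7]. Counting stationary points of linear functions by means of the normal map goes back to Chern and Lashof [3].

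We use none of those theorems directly. Our tools are the Brouwer degree [4] and standard facts about locally Lipschitzian maps $G:\mathbb R^n\to\mathbb R^n$ [5]. Such a map is differentiable almost everywhere, its derivative vanishes almost everywhere on a level set, and for each nonnegative Borel function $h$ it satisfies the area formula

$$\int h(w)\,|\det DG(w)|\,dw=\int\sum_{w\in G^{-1}(p)}h(w)\,dp.\tag{9}$$

### 3.1 Derivatives of the solution map

Assume the hypotheses of Theorem 2. After translation and scaling we may suppose that $0\in S$, $f(0)=0$ and $m=1$. Replacing $M(R)$ by a constant multiple of $M(R+\text{const})$, which does not affect (3), we may suppose that $f$ has modulus $M(R)$ on $S\cap RB$. Let $L\ge1$ be a Lipschitz modulus of the solution map $r$. As $r(0)=0$, we have $\|r(w)\|\le L\|w\|$.

Define locally Lipschitzian maps

$$a(w)=f(r(w)),\qquad v(w)=w-a(w)\in N_S(r(w)),\qquad H_t=a+tv\quad(t>0).$$

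Since the values of $N_S$ are cones, uniqueness gives

$$r\circ H_t=r,\qquad v\circ H_t=tv,\qquad H_t^{-1}=H_{1/t}.\tag{10}$$

At a point $w$ where $r$ and $a$ are differentiable, the hypotheses on $f$ give

$$\langle Da\,h,Dr\,h\rangle\ge\|Dr\,h\|^2,\qquad\|Da\,h\|\le M(R)\|Dr\,h\|\quad\text{if }R>\|r(w)\|.\tag{11}$$

At such a point we also have

$$Dr\,v=0,\qquad Da\,v=0,\qquad Dv\,v=v,\qquad(Dr)^Tv=0.\tag{12}$$

The first three identities come from differentiating (10) in $t$ at $t=1$. The last holds because regularity of $S$ gives $\langle v(w),r(w+h)-r(w)\rangle\le o(\|h\|)$.

The matrix $DH_t$ is nonsingular, because $H_t$ has a locally Lipschitzian inverse. It depends continuously on $t$ and equals $I$ at $t=1$. Hence

$$\det(Da+tDv)>0\qquad(t>0).\tag{13}$$

For locally Lipschitzian maps one has, in the sense of distributions,

$$\partial_j\langle v,\partial_ir\rangle-\partial_i\langle v,\partial_jr\rangle=\langle\partial_jv,\partial_ir\rangle-\langle\partial_iv,\partial_jr\rangle,$$

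as one sees by mollifying $r$. The left side vanishes by (12), so $Q:=(Dr)^TDv$ is symmetric almost everywhere.

Call $w$ *good* if $r$ and $a$ are differentiable there, $Q$ is symmetric, and $Dv(w)=0$ in case $v(w)=0$. The good points form a Borel set of full measure. Let $E$ be the set of good points at which $Q$ is not positive semidefinite. On $E$ we have $v\ne0$. At good points outside $E$, the identity $Da+Dv=I$ and (11) give

$$\langle h,Dr\,h\rangle\ge\|Dr\,h\|^2.\tag{14}$$

**Lemma 1** *If $E$ has measure zero, then $S$ is convex.*

*Proof* By (14) the mollifications of $r$ are monotone, and therefore so is $r$. For $x,y\in S$, $p\in N_S(x)$ and $t>0$ it follows that $\langle f(x)+tp-f(y),x-y\rangle\ge0$. Letting $t\to\infty$ gives $\langle p,y-x\rangle\le0$.

If $z\notin S$ and $x$ is a nearest point to $z$ in $S$, we may take $p=z-x$. This separates $z$ from $S$ by a closed halfspace containing $S$. ∎

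At a point of $E$ let $\Pi$ be the orthogonal projector on $v^\perp$. Let $X$, $A$ and $V$ be the restrictions of $Dr$, $\Pi Da$ and $\Pi Dv$ to $v^\perp$. By (12) these are operators on $v^\perp$. We have $A+V=I$; moreover $Qv=0$, and on $v^\perp$ the matrix $Q$ acts as $X^TV$. From (11)–(13),

$$\langle Ah,Xh\rangle\ge\|Xh\|^2,\qquad\det(A+tV)>0\quad(t>0),\qquad\det Dv=\det V.\tag{15}$$

We shall use the following identity for matrices of order two, in which $^\#$ denotes the adjugate:

$$\det(U+W)=\det U+\det W+\operatorname{tr}(W^\#U).\tag{16}$$

If $W$ is symmetric and positive semidefinite then so is $W^\#$, with the same trace and norm.

**Lemma 2** *If $n=2$, then $E$ is empty. If $n=3$, the following hold at each point of $E$:*

*a. One has $\det X>0$. The operator $Y=AX^{-1}$ satisfies $\langle Yh,h\rangle\ge\|h\|^2$, the operator $K=-VX^{-1}$ is symmetric and positive definite, and $\det(Y-K)>0$.*

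*b. The numbers $\ell=\|v\|\operatorname{tr}K^{-1}$ and $\mu=\|v\|^{-2}\det Dv$ are positive and satisfy*

$$(\det X)\operatorname{tr}K=\|v\|\,\ell\mu,\qquad\ell\le2\|v\|+2\mu^{-1/2}.\tag{17}$$

*Proof* Consider a point of $E$. There $X\ne0$, since $Q\ne0$. If $n=2$ then $X$, $A$ and $V$ are numbers. By (15) we have $A\ge0$, $V\ge0$ and then $X>0$. Thus $XV\ge0$, contrary to the definition of $E$.

Let $n=3$, and suppose $X$ has rank one. Choose an orthonormal basis $e_1,e_2$ of $v^\perp$ with $Xe_2=0$. By (11), $Ae_2=0$, so $Ve_2=e_2$. Symmetry of $X^TV$ gives

$$\langle Xe_1,e_2\rangle=\langle Xe_1,Ve_2\rangle=\langle Xe_2,Ve_1\rangle=0,$$

so $Xe_1=\xi e_1$ with $\xi\ne0$. Now $\det(A+tV)=t(A_{11}+tV_{11})$, and as before $A_{11}\ge0$, $V_{11}\ge0$ and $\xi>0$. Then $\langle Vh,Xh\rangle=\xi V_{11}h_1^2\ge0$, again a contradiction.

Hence $X$ is invertible. The inequality for $Y$ follows from (15), and it implies $\det Y>0$. Since $X^TKX=-X^TV$, the operator $K$ is symmetric and has a positive eigenvalue. Put

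$$q(t)=\det(Y-tK)=\det Y-bt+(\det K)t^2,\qquad b=\operatorname{tr}(K^\#Y).$$

By (15), $q(t)\det X>0$ for $t>0$. As $q(0)>0$, we conclude that $\det X>0$ and that $q$ is positive on $[0,\infty)$. In particular $\det K\ge0$, so $K$ is positive semidefinite and $b\ge\operatorname{tr}K>0$. Positivity of $q$ now requires $\det K>0$ and $b\le2(\det Y\det K)^{1/2}$. This proves (a).

We have $\det Dv=\det V=\det K\det X>0$ and $\operatorname{tr}K=(\det K)\operatorname{tr}K^{-1}$, which give the identity in (17). Since $A+V=I$,

$$1/\det X=q(1)\ge\big[(\det Y)^{1/2}-(\det K)^{1/2}\big]^2.$$

Therefore

$$\operatorname{tr}K^{-1}\le\frac b{\det K}\le2\Big(\frac{\det Y}{\det K}\Big)^{1/2}\le2+2(\det K\det X)^{-1/2}.$$

Multiplication by $\|v\|$ gives the inequality in (17). ∎

Lemmas 1 and 2 prove part (a) of Theorem 2. From now on $n=3$. For a smooth boundary, $\ell$ is the sum of the principal radii of curvature. The next lemma shows that in general it depends only on the normal direction.

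**Lemma 3** *For each unit vector $\nu$, the points $w\in E$ with $v(w)/\|v(w)\|=\nu$ have a common value $x$ of $r$. They therefore lie on the single ray $\{f(x)+s\nu\mid s>0\}$. They also have a common value of $\ell$.*

*Proof* Let $w_1,w_2\in E$, with $p:=v(w_2)=tv(w_1)$ and $t>0$. Suppose that $r(w_1)\ne r(w_2)$. As $\det Dv>0$ at both points, there are small closed balls $B_i$ about $w_i$, with disjoint images under $r$, such that $tv$ on $B_1$ and $v$ on $B_2$ each have degree one at $p$.

For small $\varepsilon>0$ the maps $\varepsilon a+tv$ and $\varepsilon a+v$ then take the value $p$ at points $w_1'\in B_1$ and $w_2'\in B_2$ respectively. Both $r(w_1')$ and $r(w_2')$ solve (1) for $w=p/\varepsilon$, contradicting uniqueness.

Thus $r(w_1)=r(w_2)$, and $w_2=H_t(w_1)$. The operator $K$ is characterized by $\Pi Dv=-K\,Dr$. Applying the chain rule to (10) gives $K(w_2)=tK(w_1)$, so $\ell(w_2)=\ell(w_1)$. ∎

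### 3.2 The lower bound

To prove part (b) we modify $f$ at a given scale so as to create a second solution. The degree then forces a solution of negative orientation, and this can occur only in $E$. Finally we add the resulting estimates over all dyadic scales. We write $|\cdot|$ for the Lebesgue measure of a set.

*Proof of Theorem 2(b)* Suppose $S$ is not convex. By Lemma 1, $|E|>0$.

*Step 1: normals that do not support $S$.* Let $W$ be the closed set of points $w$ such that $\langle v(w),y-r(w)\rangle\le0$ for all $y\in S$. For $w,w'\in W$ we have $\langle v(w')-v(w),r(w')-r(w)\rangle\ge0$. Hence $Q$ is positive semidefinite at each good density point of $W$, and so $|E\setminus W|>0$.

Since $\det Dv>0$ on $E$, formula (9) shows that $v(E\setminus W)$ has positive measure. The values of $N_S$ being cones, there is then an $R_0>0$ for which the $\sigma$-compact set

$$P=\{p\in B\mid\text{for some }x,y\in S\cap R_0B,\ p\in N_S(x)\text{ and }\langle p,y-x\rangle>0\}$$

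has positive measure.

*Step 2: the modified problem.* Fix a smooth function $\theta$ that is $0$ on $[0,2]$ and $1$ on $[3,\infty)$, with $0\le\theta'\le2$. Fix also a smooth convex function $\psi$ on $\mathbb R^3$ and a constant $c_0$ such that

$$\psi=0\text{ on }B,\qquad\psi(x)>\|x\|\text{ for }\|x\|\ge2,\qquad\nabla^2\psi(x)\succeq6I\text{ for }2\le\|x\|\le3,$$

$$\|\nabla\psi(x)\|\le c_0,\qquad\|\nabla^2\psi(x)\|\le c_0/\|x\|.$$

A large multiple of $\int_0^{\|x\|}\chi$ will do, where $\chi$ is smooth, vanishes on $[0,1]$, has positive derivative on $(1,4)$, and is constant on $[4,\infty)$. Put $c_1=c_0+4$.

For $T=2^j$, $j=0,1,\dots$, define

$$\kappa=\kappa_T=M(c_1LT),\qquad R=T/\kappa.$$

Call $T$ *admissible* if $R\ge R_0$. For admissible $T$ let

$$F(x)=\theta(\|x\|/R)f(x)+T\nabla\psi(x/R),\qquad\Psi(w)=F(r(w))+v(w).$$

On $S\cap3RB$ we have $\|f\|\le3\kappa R=3T$. Therefore $\|\Psi(w)-w\|\le(c_0+3)T$ for all $w$. It follows that $\Psi^{-1}(TB)\subset c_1TB$, and that on large balls $\Psi$ has degree one at each point of $TB$.

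Each solution $x$ of

$$p\in F(x)+N_S(x)\tag{18}$$

gives a point $w=f(x)+p-F(x)$ with $r(w)=x$ and $\Psi(w)=p$. For $p\in TP$ there are at least two solutions. Indeed, take $x$ and $y$ as in the definition of $P$. Then $F(x)=0$, so $x$ solves (18). Next, the function

$$\xi\mapsto\langle p,\xi\rangle-TR\,\psi(\xi/R)$$

vanishes at $0\in S$ and is negative for $\|\xi\|\ge2R$. It therefore attains its maximum over $S$ at a point of norm less than $2R$. That point solves (18), and it differs from $x$ because $y$ gives a larger value than $x$.

For almost every $p$, the compact set $\Psi^{-1}(p)$ consists of good points at which $\det D\Psi\ne0$. This is so because $\Psi$ takes null sets, and also its critical set, to null sets. For such $p\in TB$ the preimage is finite and the signs of the determinants sum to one. If $p\in TP$, at least one sign must then be negative. By (9),

$$T^3|P|\le\int_{c_1TB}\max\{-\det D\Psi,0\}\,dw.\tag{19}$$

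*Step 3: the negative part of the determinant.* At a good point $w\in c_1TB$, with $x=r(w)$,

$$D\Psi=\theta\,Da+\Gamma\,Dr+Dv,\qquad\Gamma=\frac{\theta'}{R}\,\frac{f(x)x^T}{\|x\|}+\kappa\nabla^2\psi(x/R).$$

Here $\theta$ and $\theta'$ are evaluated at $\|x\|/R$. The first term of $\Gamma$ is zero unless $2R\le\|x\|\le3R$, and there its norm is at most $6\kappa$. Hence

$$\langle\Gamma h,h\rangle\ge0\text{ for all }h,\qquad\|\Gamma\|\le(c_0+18)T/\|x\|.$$

Suppose $w\notin E$, and that $D\Psi\,h=-\varepsilon h$ with $\varepsilon>0$. Taking the inner product with $Dr\,h$ and using (11) and (14) gives $Dr\,h=0$. Then $Da\,h=0$ and $D\Psi\,h=h$, so $h=0$. Thus $D\Psi$ has no negative eigenvalue, and $\det D\Psi\ge0$.

Suppose now that $w\in E$, and let $\Gamma_0$ be the restriction of $\Pi\Gamma$ to $v^\perp$. Since $D\Psi\,v=v$,

$$\det D\Psi=\det X\,\det(\theta Y+\Gamma_0-K).$$

We distinguish three cases.

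- If $\|x\|\le R$, the last determinant is $\det K>0$.
- If $R<\|x\|\le3R$, the operator $U=\theta Y+\Gamma_0$ has positive semidefinite symmetric part, so $\det U\ge0$. By (16), $\det(U-K)\ge-\|U\|\operatorname{tr}K$. By (11), $\|Y\|\le\kappa\le3T/\|x\|$, so $\|U\|\le(c_0+21)T/\|x\|$.
- If $\|x\|>3R$, then $\theta=1$ and $\Gamma_0$ is symmetric and positive semidefinite. By (16) and Lemma 2,
$$\det(Y-K+\Gamma_0)=\det(Y-K)+\det\Gamma_0+\operatorname{tr}(\Gamma_0^\#Y)-\operatorname{tr}(\Gamma_0^\#K)\ge-\|\Gamma\|\operatorname{tr}K.$$

In the last two cases (17) gives

$$-\det D\Psi\le(c_0+21)\,T\,\frac{\|v\|}{\|x\|}\,\ell\mu.$$

In those cases $T<\kappa\|x\|$, so $\|v\|\le\|w\|+\|f(x)\|\le(c_1+1)\kappa\|x\|$. With $c_2=(c_0+21)(c_1+1)$, inequality (19) now yields

$$|P|\le c_2\,\frac{\kappa}{T^2}\int_{E\cap c_1TB}\ell\mu\,dw.\tag{20}$$

*Step 4: summation over scales.* On $c_1TB$ we have $\|v\|\le2c_1L\kappa T$. Let $\Lambda\ge8c_1L$. At points of $E\cap c_1TB$ with $\ell\ge\Lambda\kappa T$ we then have $2\|v\|\le\ell/2$. By (17), $\ell\le4\mu^{-1/2}$ there, and so

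$$\ell\mu\le16/\ell\le16/(\Lambda\kappa T).$$

These points contribute at most $16c_2c_1^3|B|/\Lambda$ to the right side of (20). Fix $\Lambda$, independent of $T$, so large that this is at most $|P|/2$. Dividing what remains by $\kappa^2$, we obtain for each admissible $T$

$$\frac{|P|}{2c_2\kappa_T^2}\le\int_Eh_T\,\mu\,dw,\qquad h_T:=\frac{\ell}{\kappa_TT}\,\mathbf 1_{\{\ell<\Lambda\kappa_TT\}}\cdot\frac1T\,\mathbf 1_{c_1TB}.\tag{21}$$

Let $h=\sum_Th_T$ on $E$, and $h=0$ elsewhere. Since $\mu=\|v\|^{-2}\det Dv$, formula (9) in polar coordinates gives

$$\int_Eh\,\mu\,dw=\int_{\|\nu\|=1}\int_0^\infty\sum_{v(w)=s\nu}h(w)\,ds\,d\nu.\tag{22}$$

Fix $\nu$. By Lemma 3, the points contributing to the inner integral have the form $f(x)+s\nu$ for one $x$, and they share one value of $\ell$. This ray meets $c_1TB$ in a set of length at most $2c_1T$. The numbers $\kappa_TT$ at least double from each scale to the next. Hence the inner integral is at most

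$$2c_1\sum_{T:\ \ell<\Lambda\kappa_TT}\frac{\ell}{\kappa_TT}\le4c_1\Lambda.$$

By (21) and (22), the sum of $\kappa_T^{-2}$ over admissible $T$ is finite. For the other $T$ we have $\kappa_T>T/R_0$, so their sum is finite as well. Thus

$$\sum_{j\ge0}M(c_1L2^j)^{-2}<\infty,$$

and because $M$ is nondecreasing this implies (3). ∎

This completes the proofs of Theorems 1 and 2.

## 4 General sets and higher dimensions

Regularity of $S$ was used only for the last identity in (12). If one poses (1) with the cone of regular normals in place of $N_S$, then Theorem 2 holds for every closed set. Indeed, global stability makes the graph of that cone equal to the closed set $\{(x,p)\in S\times\mathbb R^n\mid r(f(x)+p)=x\}$, so $S$ is automatically regular. We have not proved Theorem 2 for nonregular sets with the cone $N_S$.

One conclusion of [13, Theorem 2] cannot survive in any nonconvex example, namely the monotonicity of $f+N_S$. The proof of Lemma 1 shows that this property by itself implies convexity. By Corollary 1, existence, uniqueness and the bound (2) can all hold without it.

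For $n\ge4$ we have shown that (3) is sufficient for a nonconvex example, but not that it is necessary. The proof of Lemma 2 uses the fact that a symmetric matrix of order two with nonnegative determinant is semidefinite. In higher dimensions $K$ may be indefinite, and a further argument would be needed.
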